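# ON THE SMALLEST ADMISSIBLE WINDOWS IN NONPARAMETRIC ADAPTIVE CONTROL OF MARKOV CHAINS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $f_n$ be the least number of observations in a window after $n$ tests. Suppose the test controls are deterministic, distinct and regularly spread in $[0,1]^k$, $k\ge2$. Then the uniform weak law for window averages holds for all martingale differences with bounded second moments if and only if $f_n/\sqrt{n\log n}\to\infty$. No ordering of the tests removes the logarithm. The same threshold governs the cost estimation procedure of Drabik and Stettner when costs are recorded with such errors. With exact records, the threshold is $\sqrt n$ for consistency uniformly over Lipschitz kernels with a common bound on the second moment of the return time. For consistency in each fixed model it is $\log n$.

## 1. Introduction

Consider a controlled Markov chain $(x_i)$ on $E=\{1,\dots,k\}$, $k\ge2$. Its transition probabilities $p^v(l,l')$ are unknown continuous functions of the control $v\in[0,1]$, and the running cost $c(l,v)$ is continuous. A Markov control $u\in U=[0,1]^k$ applies $u_l$ in state $l$. Let $\tau$ be the return time to a fixed state $e$. We assume that

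$$\sup_{u\in U}\mathbb E^u_e\tau^2\le M<\infty, \tag{1}$$

and sometimes, more strongly, that

$$p^v(l,l')\ge\kappa>0\quad\text{for all }v,l,l'. \tag{2}$$

If $g=\sum_{i=0}^{\tau-1}c(x_i,u_{x_i})$ is the cost of one cycle, then the average cost of $u$ is $J(u)=\mathbb E^u_eg/\mathbb E^u_e\tau$.

Fix deterministic test controls $z^1,z^2,\ldots\in U$ and radii $h_n\searrow0$. Define the *window* at $u$, its size and the least size by

$$W_n(u)=\{i\le n:\|z^i-u\|_\infty\le h_n\},\qquad F_n(u)=|W_n(u)|,\qquad f_n=\min_{u\in U}F_n(u).$$

Throughout we assume

$$f_n\to\infty. \tag{3}$$

Drabik and Stettner [5] proposed two estimates of $J$.

- The *cost procedure* starts at $e$ and uses $z^i$ during the $i$th cycle, whose cost and length are $g_i$ and $\tau_i$. It puts $\widehat J_n=G_n/H_n$, where $G_n(u)=\sum_{i\in W_n(u)}g_i$ and $H_n(u)=\sum_{i\in W_n(u)}\tau_i$.
- The *transition procedure* uses any control at time $0$, and $z^i$ at time $i\ge1$. It forms the empirical transition matrix of the pairs $(x_i,x_{i+1})$, $i\in W_n(u)$, filling rows without data arbitrarily. It puts $\widehat J_n(u)=\sum_lc(l,u_l)\widehat\pi(l)$, where $\widehat\pi$ is an invariant law of that matrix.

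Each procedure then commits to a measurably chosen $\widehat u^n$ with $\widehat J_n(\widehat u^n)\le\inf\widehat J_n+\eta_n$, where $\eta_n\to0$. We call it *consistent* if $J(\widehat u^n)\to\min J$ in probability. Our aim is to find exactly how small the windows can be.

All cubes and boxes below have sides parallel to the axes. The test sequence is *regular with resolution* $\delta_n$ if there is a constant $K$ such that, for all large $n$, we have $0<\delta_n\le h_n$ and

**(R)** every open or closed cube of side $\delta_n$ in $U$ contains between $K^{-1}n\delta_n^k$ and $Kn\delta_n^k$ of the terms $z^1,\dots,z^n$, and at most $K$ of these are distinct.

Write $\asymp$ for equality up to positive constant factors. By packing and covering, (R) implies that a cube of side $s\ge\delta_n$ in $U$ contains $\asymp ns^k$ terms. In particular,

$$F_n(u)\asymp f_n\asymp nh_n^k\quad\text{uniformly in }u. \tag{4}$$

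A regular sequence of distinct controls has $\delta_n\asymp n^{-1/k}$. One example is the Halton sequence. Another is the sequence of [5], which lists the centres of dyadic cubes generation by generation. It stays regular under any reordering within generations. Repeating the $j$th generation $r_j$ times, with $1\le r_{j+1}/r_j\le\text{const}$, gives regular sequences with coarser resolution.

The procedures of [5] build on Agrawal's work on bandits [1]. Their uniform convergence is asserted in [5] under (3) alone. It is deduced from a uniform weak law, Proposition 1 of [5], for sequences with

$$\mathbb E[Y_i\mid Y_1,\dots,Y_{i-1}]=0,\qquad\sup_i\mathbb EY_i^2<\infty. \tag{5}$$

The Chebyshev argument given there treats only one set of indices at a time, and (3) turns out to be insufficient. For regular sequences of distinct controls we obtain the following necessary and sufficient conditions.

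1. The uniform law over windows holds under (5) if and only if $f_n/\sqrt{n\log n}\to\infty$ (Theorem 1). For nonconstant $J$, this is also the condition for the cost procedure to withstand all recording errors satisfying (5) (Theorem 2).
2. With exact records, the cost procedure is uniformly consistent over kernels with a common Lipschitz constant and a common bound (1), for every cost, if and only if $f_n/\sqrt n\to\infty$ (Theorem 3).
3. With exact records, either procedure is consistent in every fixed model satisfying (2) if and only if $f_n/\log n\to\infty$ (Theorem 4).

The radii $h_n\asymp1/\log n$ suggested in [5] meet all three conditions.

The first statement is the main one. For independent centred variables, the maximal sum over boxes has $L^2$ norm $O(\sqrt n)$ by Wichura's inequality [16]. Cairoli's inequality gives the same for orthomartingales (see [15]). In dimension one, Doob's inequality gives it for martingale differences, provided the points are visited from left to right. We show that there is no such order in higher dimensions: *every* enumeration of a grid loses the full factor $\sqrt{\log n}$ allowed by Nemirovski's inequality [6].

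The closest earlier result known to us is due to Karagulyan [11]. He showed that $\sqrt{\log n}$ is the sharp factor in the maximal inequality for rearranged martingale differences. The lower bound there comes from specially rearranged Haar series, which go back to Nikishin and Ul'yanov [14]. In our problem the order is given, and all variances must obey the same bound. For the lexicographic order, limit theorems for sums over sets were proved under higher moments in [3] and under bounded conditional variances in [7]. A counterexample for a specially built class of sets is in [8].

Two ideas in the proof are borrowed. Binary search against thresholds is familiar from online learning and adaptive sampling [12], [2]. Lemma 1 is a grid lemma of Marcus–Tardos type [13], close to the estimates of Fox [10]. We use it to pack an arbitrarily ordered design with disjoint grids of logarithmic depth. The other two thresholds are control versions of classical effects: one large observation in the second statement, and long runs of Erdős–Rényi type [9], [4] in the third.

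Section 2 deals with window sums. Section 3 treats the cost procedure, and Section 4 treats both procedures in a fixed model. The letters $C$ and $\beta$ denote positive constants which do not depend on $n$ and may change from line to line.

## 2. Window sums of martingale differences

Let $\mathcal M$ be the class of finite or infinite martingale difference sequences with $\mathbb EY_i^2\le1$ for all $i$. We begin with a combinatorial fact.

LEMMA 1. *Let $T=2^\nu$, $1\le m\le\nu$ and $w\ge1$ be integers. Suppose $A_1,\dots,A_T\subset\{1,\dots,T\}$ satisfy*

$$\sum_{x=1}^T|A_x|>T\Big(2^m+w\binom\nu m\Big).$$

*Then there are $m$ disjoint intervals in $\{1,\dots,T\}$ and $w$ indices $x$ for which $A_x$ meets all these intervals.*

*Proof.* Regard $\{1,\dots,T\}$ as the leaves of the tree of dyadic intervals. For $0\le j<\nu$, let $I_j(t)$ be the sibling of the dyadic interval of length $2^j$ containing $t$. For fixed $t$ these intervals are disjoint. For $t\in A_x$, let $b(x,t)$ be the number of them that meet $A_x$.

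Suppose $A_x\ne\emptyset$. Descend from the root through intervals meeting $A_x$, tossing a fair coin whenever both children meet it. This walk ends at $t\in A_x$ with probability $2^{-b(x,t)}$. Hence at most $2^m$ elements of $A_x$ have $b(x,t)<m$.

Thus more than $Tw\binom\nu m$ pairs $(x,t)$ have $b(x,t)\ge m$. Label each such pair by $t$ and by a set of $m$ levels $j$ with $I_j(t)\cap A_x\ne\emptyset$. There are $T\binom\nu m$ labels, so some label occurs at least $w$ times, necessarily with different $x$. This label determines the required intervals. ∎

The next proposition makes no assumption on the order of the points.

PROPOSITION 1. *Let $d>1$. There are $\beta>0$ and $\nu_0$, depending only on $k$ and $d$, with the following property. Let $\nu\ge\nu_0$ be an integer, let $T=2^\nu$, and divide a half-open cube $B\subset\mathbb R^k$ into $T^k$ equal half-open cells. Suppose $z^1,\dots,z^N\in B$ and no cell contains more than $NT^{-d}$ of these terms. Then there is a bounded sequence $(Y_i)_{i\le N}\in\mathcal M$ such that*

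$$\mathbb P\Big\{\min_{j\le k,\ \theta\in\mathbb R}\ \sum_{i:\,z^i_j\le\theta}Y_i\le-\beta\sqrt{N\nu}\Big\}\ge1-\exp(-\beta\nu). \tag{6}$$

*Proof.* Put $\alpha=(d-1)/k$ and choose $\gamma\in(0,1)$ with $(6/\gamma)^\gamma\le2^{\alpha/2}$. Let $m=\lfloor\gamma\nu\rfloor$ and $w=2^{m+1}$. For large $\nu$ we have $m\ge\gamma\nu/2$. Since $\binom\nu m\le(3\nu/m)^m$ and $(6\nu/x)^x$ increases on $(0,\nu]$,

$$2^m+w\binom\nu m\le3(6\nu/m)^m\le3(6/\gamma)^{\gamma\nu}\le3T^{\alpha/2}. \tag{7}$$

By an *array* we mean a coordinate $j$ together with indices $i(r,s)$, $1\le r\le m$, $1\le s\le w$, such that

$$i(r,s)<i(r',s')\ \text{ whenever }r<r',\qquad z_j^{i(r,s)}<z_j^{i(r',s')}\ \text{ whenever }s<s'. \tag{8}$$

Its rows are ordered in time and its columns are ordered in space. In particular its $mw$ indices are distinct.

*Step 1: every $I\subset\{1,\dots,N\}$ with $|I|\ge N/2$ contains an array.* Some cell is nonempty, so $N\ge T^d\ge2T$ for large $\nu$. Split $I$, in increasing order, into $T$ consecutive groups of at least $N/(4T)$ indices each. The points of each group meet at least $T^{d-1}/4$ cells.

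For each coordinate, the cells form $T$ slabs perpendicular to its axis. The number of cells met by a set is at most the product of the numbers of slabs it meets in the $k$ directions. Hence every group meets at least $(T^{d-1}/4)^{1/k}\ge T^\alpha/2$ slabs in some direction. One direction $j$ serves at least $T/k$ groups.

Let $A_x$ be the set of groups meeting the $x$th slab in direction $j$. Then $\sum_x|A_x|\ge T^{1+\alpha}/(2k)$, so by (7) Lemma 1 applies for large $\nu$. List the resulting $m$ intervals of groups and $w$ slabs in increasing order. Choose $i(r,s)$ from the $r$th interval of groups, with its point in the $s$th slab. Then (8) holds.

*Step 2: packing.* Remove arrays one at a time until fewer than $N/2$ indices remain. This gives $Q\ge N/(2mw)$ disjoint arrays.

*Step 3: the noise.* Choose one of these arrays uniformly at random. Independently, choose $a$ uniformly from $\{1,\dots,2^m\}$ and independent symmetric signs $\xi_1,\dots,\xi_N$. In the chosen array define

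$$s_1=a+2^{m-1},\qquad\epsilon_r=\xi_{i(r,s_r)},\qquad s_{r+1}=s_r-\epsilon_r2^{m-r-1}\quad(1\le r\le m).$$

The numbers $s_1,\dots,s_m$ are integers, and $s_{m+1}$ is a half-integer. All of them lie in $(a,a+2^m)\subset[1,w]$. Put

$$Y_{i(r,s_r)}=\sqrt{N/(4m)}\,\epsilon_r\quad(1\le r\le m),$$

and let all other $Y_i$ vanish.

By the first part of (8), the event $\{Y_i\ne0\}$ is determined by the array, $a$ and $\xi_1,\dots,\xi_{i-1}$. On this event $Y_i$ is a fixed multiple of $\xi_i$. Thus $(Y_i)$ is a martingale difference sequence. For the same reason, conditionally on the array and on $a$, the variables $\epsilon_1,\dots,\epsilon_m$ are independent symmetric signs.

The difference $s_r-a$ is a function of these signs. So, given the array, $s_r$ takes each value with probability at most $2^{-m}$. The arrays are disjoint, and therefore

$$\mathbb P\{Y_i\ne0\}\le\frac1{Q2^m}\le\frac{4m}N .$$

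Hence $\mathbb EY_i^2\le1$.

Finally, $s_{m+1}-s_r=-\sum_{t=r}^m\epsilon_t2^{m-t-1}$ has the sign of $-\epsilon_r$. Let $\theta$ be the largest $j$th coordinate of a point in the columns $s<s_{m+1}$. By the second part of (8), $z_j^{i(r,s_r)}\le\theta$ exactly when $\epsilon_r=-1$. Consequently,

$$\sum_{i:\,z_j^i\le\theta}Y_i=-\sqrt{N/(4m)}\ |\{r:\epsilon_r=-1\}|.$$

By Hoeffding's inequality the last cardinality is at least $m/4$ with probability at least $1-\exp(-m/8)$. This gives (6) with $\beta=\gamma/16$. ∎

The condition $d>1$ is sharp. The centres of the $T$ diagonal cells, taken in increasing order, satisfy the hypothesis with $d=1$. For them, Doob's inequality bounds the $L^2$ norm of the minimum in (6) by $2\sqrt N$.

For upper bounds we use three known facts.

**(a)** Boxes cut out at most $(q+1)^{2k}$ different subsets of a set of $q$ points in $\mathbb R^k$.

**(b)** If $(Y_i)_{i\le N}$ are martingale differences and $\mathcal W$ is a family of $q\ge1$ subsets of $\{1,\dots,N\}$, then

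$$\mathbb E\max_{W\in\mathcal W}\Big(\sum_{i\in W}Y_i\Big)^2\le8(1+\log q)\sum_{i\le N}\mathbb EY_i^2.$$

This is the martingale form of Nemirovski's inequality. Indeed, for $r\ge2$ the function $\Phi=\|\cdot\|_r^2$ on $\mathbb R^q$ satisfies $\Phi(x+y)\le\Phi(x)+\langle\nabla\Phi(x),y\rangle+(r-1)\Phi(y)$ (see [6]). Apply this successively to the increments $(Y_i1_W(i))_{W\in\mathcal W}$ with $r=2+\log q$, take expectations, and note that $q^{2/r}\le8$.

**(c)** If the $Y_i$ are independent and centred, then for any points $z^i\in\mathbb R^k$,

$$\mathbb E\max_{R\text{ a box}}\Big(\sum_{i\le N:\,z^i\in R}Y_i\Big)^2\le16^k\sum_{i\le N}\mathbb EY_i^2 .$$

Wichura's inequality [16] gives the constant $4^k$ for the rectangular partial sums of an independent centred family indexed by $\{1,\dots,N\}^k$. Place $Y_i$ at the vector of coordinate ranks of $z^i$, breaking ties arbitrarily, and put zeros elsewhere. Each box sum is then a signed sum of $2^k$ rectangular partial sums.

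COROLLARY 1. *Let $k\ge2$, let $L$ be large and let $N=L^k$. For every enumeration $z^1,\dots,z^N$ of $\{1,\dots,L\}^k$,*

$$\sup_{(Y_i)\in\mathcal M}\mathbb E\max_{R\text{ a box}}\Big(\sum_{i:\,z^i\in R}Y_i\Big)^2\asymp N\log N,$$

*with constants depending only on $k$.*

*Proof.* The upper bound follows from (a) and (b). For the lower bound, apply Proposition 1 with $B=[1,L+1)^k$, $L/2<T\le L$ and $d=3/2$. Each cell contains at most $2^k\le NT^{-3/2}$ points. ∎

We return to windows. For a regular test sequence put

$$S_n(u)=\sum_{i\in W_n(u)}Y_i,\qquad b_n=\sqrt{n\log(2h_n/\delta_n)}.$$

THEOREM 1. *Let the test sequence be regular.*

(i) *For large $n$, every $(Y_i)\in\mathcal M$ satisfies $\mathbb E\sup_uS_n(u)^2\le Cb_n^2$.*

(ii) *Let $D$ be an open cube whose closure lies in the interior of $U$, and let $\mathcal N\subset\mathbb N$ be infinite. There are $\beta>0$ and $(Y_i)\in\mathcal M$, with $Y_i=0$ whenever $z^i\notin D$, such that*

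$$\limsup_{n\in\mathcal N}\ \mathbb P\{\min_uS_n(u)\le-\beta b_n\}\ge1/4.$$

*If $h_n/\delta_n\to\infty$, then $1/4$ can be replaced by $1$.*

(iii) *We have $\sup_u|S_n(u)|/F_n(u)\to0$ in probability for every sequence satisfying (5) if and only if*

$$f_n/b_n\to\infty. \tag{9}$$

*If the test controls are distinct, then $h_n/\delta_n\to\infty$, and (9) is equivalent to $f_n/\sqrt{n\log n}\to\infty$.*

*Proof.* Write $h=h_n$ and $\delta=\delta_n$.

(i) Divide $U$ into equal cubes $B$ of side between $h/2$ and $h$. Let $I_B$ be the union of the windows $W_n(u)$, $u\in B$. Each index lies in at most $C$ of the sets $I_B$. By (R), at most $C(h/\delta)^k$ of the points $z^i$, $i\in I_B$, are distinct. Hence (a) and (b) give

$$\mathbb E\sup_{u\in B}S_n(u)^2\le C|I_B|\log(2h/\delta).$$

Summing over $B$ proves (i).

(ii) Fix $n'$. We first construct the terms with $n'<i\le n$, for $n$ large. The constants below do not depend on $n'$.

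The cube $D$ contains $R\asymp h^{-k}$ disjoint half-open cubes $B$ of side $h$. Since $nh^k\to\infty$, each of them contains $N_B\asymp nh^k$ terms $z^i$ with $n'<i\le n$. Let $\nu=\lfloor\log_2(h/\delta)\rfloor$. A cell of $B$ of side $2^{-\nu}h\ge\delta$ contains at most $CN_B2^{-k\nu}$ terms. As $k\ge2$, there is a constant $\nu_1$ such that for $\nu\ge\nu_1$ Proposition 1 applies in each $B$ with $d=3/2$, and the probability in (6) is at least $1/4$.

If $\nu\ge\nu_1$, let $Y^B$ be the sequence given by that proposition. We may take $\theta$ in (6) to be the $j$th coordinate of a point of $B$. Let $u$ be the centre of $B$ with its $j$th coordinate replaced by $\theta-h$. Then $u\in U$ for large $n$, and

$$\{z\in B:\|z-u\|_\infty\le h\}=\{z\in B:z_j\le\theta\}.$$

Thus the sum in (6) is a window sum of $Y^B$.

If $\nu<\nu_1$, let $Y^B$ consist of independent symmetric signs, and take the window at the centre of $B$. By the central limit theorem, for large $n$ its sum is at most $-\frac12\sqrt{N_B}$ with probability at least $1/4$.

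In either case, choose one cube $B$ uniformly and independently. Put $Y=\sqrt R\,Y^B$ on its indices and $Y=0$ on the others. This sequence belongs to $\mathcal M$. Since $RN_B(\nu+1)\asymp b_n^2$, there is $\beta>0$ such that some window sum is at most $-2\beta b_n$ with probability at least $1/4$. This probability tends to $1$ if $\nu\to\infty$.

Now concatenate independent constructions on the intervals $(n_{t-1},n_t]$, where $n_0=0$ and $n_t\in\mathcal N$. The sum $\sum_{i\le n_{t-1}}|Y_i|$ has a deterministic bound. Choose $n_t$ so large that this bound is below $\beta b_{n_t}$. The resulting infinite sequence proves (ii).

(iii) Sufficiency follows from (i). If (9) fails, then by (4) we have $\max_uF_n(u)\le Cb_n$ on an infinite set $\mathcal N$, and (ii) gives a counterexample.

For distinct controls, $h_n/\delta_n\asymp f_n^{1/k}\to\infty$, so $b_n\asymp\sqrt{n\log f_n}$. Each of the two stated conditions forces $\sqrt n\le f_n\le n$ for large $n$, and then $\log f_n\asymp\log n$. ∎

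## 3. Windows for the cost procedure

We first consider exact records.

PROPOSITION 2. *Under (1), $J$ is continuous. If $f_n/\sqrt n\to\infty$, then*

$$\sup_{u\in U}|G_n(u)/H_n(u)-J(u)|\to0$$

*in probability. For a fixed cost, the convergence is uniform over any equicontinuous family of kernels satisfying (1) with the same $M$.*

*Proof.* Let $\omega=\omega(h)\to0$ as $h\to0$ bound both $|c(l,v)-c(l,v')|$ and the total variation distance between $p^v(l,\cdot)$ and $p^{v'}(l,\cdot)$, for $|v-v'|\le h$. Suppose $\|u-u'\|_\infty\le h$, and couple cycles under $u$ and $u'$ maximally at each step until they separate. They separate with probability at most $\omega\,\mathbb E^u_e\tau\le\omega\sqrt M$. By the Cauchy–Schwarz inequality, with $\|c\|$ the supremum norm,

$$|\mathbb E^u_e\tau-\mathbb E^{u'}_e\tau|\le2M^{3/4}\sqrt\omega,\qquad|\mathbb E^u_eg-\mathbb E^{u'}_eg|\le\omega\sqrt M+2\|c\|M^{3/4}\sqrt\omega. \tag{10}$$

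Since $\tau\ge1$, $J$ is continuous.

The pairs $(g_i,\tau_i)$ are independent, with $\mathbb Eg_i^2\le\|c\|^2M$ and $\mathbb E\tau_i^2\le M$. By (c), the suprema over $u$ of $|G_n-\mathbb EG_n|/F_n$ and $|H_n-\mathbb EH_n|/F_n$ have $L^2$ norms at most $C\sqrt n/f_n$. Together with (10), this shows that $G_n(u)/F_n(u)\to\mathbb E^u_eg$ and $H_n(u)/F_n(u)\to\mathbb E^u_e\tau$ with the required uniformity. Since $H_n\ge F_n$, we may divide. ∎

Suppose now that the cost of the $i$th cycle is recorded as $g_i+Y_i$. The procedure then minimizes $\widehat J_n=(G_n+S_n)/H_n$.

THEOREM 2. *Let the test sequence be regular, and fix a model satisfying (1) in which $J$ is not constant. The cost procedure is consistent for all recording errors satisfying (5) if and only if (9) holds.*

*If (9) fails, then for every nonempty open $O\subset U$ there are such errors, independent of the chain, with $\limsup_n\mathbb P\{\widehat u^n\in O\}\ge1/4$. For distinct test controls, $1/4$ can be replaced by $1$.*

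*Proof.* Condition (9) implies $f_n/\sqrt n\to\infty$. Sufficiency therefore follows from Proposition 2, Theorem 1(iii) and the inequality $H_n\ge F_n$.

Suppose (9) fails, so that $\max_uF_n(u)\le Cb_n$ on an infinite set $\mathcal N$. Choose $D$ as in Theorem 1(ii), with closure in $O$. Take the sequence given there, independent of the chain, and multiply it by a constant $\Lambda$.

Let $u^*$ be a minimizer of $S_n$, chosen as a function of the errors. Given the errors, $H_n(u^*)$ has mean at most $\sqrt MF_n(u^*)$ and variance at most $MF_n(u^*)$. Hence, for $n\in\mathcal N$, with probability at least $1-1/f_n$,

$$H_n(u^*)\le2\sqrt MF_n(u^*)\le C_1b_n,$$

where $C_1$ does not depend on $\Lambda$. If also $S_n(u^*)\le-\Lambda\beta b_n$, then

$$\widehat J_n(u^*)\le\|c\|-\Lambda\beta/C_1\le-\|c\|-1$$

for a sufficiently large $\Lambda$. If $u$ is farther than $h_n$ from $D$, then $S_n(u)=0$ and $\widehat J_n(u)\ge-\|c\|$. So for large $n$ the two events together force $\widehat u^n\in O$. This proves the second assertion. Necessity follows by choosing $O$ with $\inf_OJ>\min J$. ∎

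A controller who does not know the kernel needs a testing time that works for a whole class of kernels. For $M>1$ and $L>0$, let $\mathcal P(M,L)$ consist of the kernels which satisfy (1) and whose entries are $L$-Lipschitz in $v$.

THEOREM 3. *Let the test sequence be regular and the records exact. The cost procedure satisfies*

$$\sup_{p\in\mathcal P(M,L)}\mathbb E[J(\widehat u^n)-\min J]\to0$$

*for every continuous cost if and only if $f_n/\sqrt n\to\infty$.*

*Proof.* Sufficiency follows from Proposition 2, since $|J|\le\|c\|$.

Suppose the condition fails, and put $A=A_n=4\max_uF_n(u)$. Then $A\to\infty$, and $A\le C\sqrt n$ for infinitely many $n$. We consider only such $n$. Take $e=1$, $c(1,v)=1+v$, and $c(l,v)=0$ for $l\ne1$. With $\rho=\min\{1,(M-1)/8\}$, put

$$p^v(1,2)=\rho A^{-2}(2v-1)^+,\qquad p^v(2,2)=1-1/A,$$

and send all remaining mass in each row to state $1$.

A stay in state $2$ has geometric length $\sigma$ with mean $A$, and $\mathbb E(1+\sigma)^2\le8A^2$. Thus $\mathbb E^u_e\tau^2\le1+8\rho\le M$, and the kernel belongs to $\mathcal P(M,L)$ for large $n$. Moreover,

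$$\min J\le1,\qquad J(u)\ge\frac{1+u_1}{1+1/A}.$$

By regularity, at least $\beta n$ tests have $z^i_1\ge3/4$. Independently, each of them gives a cycle of length at least $A$ with probability at least

$$\frac\rho{2A^2}(1-1/A)^{A-1}\ge\frac\rho{6A^2}.$$

Since $A^2\le Cn$, such a cycle occurs with probability bounded away from zero.

Every cycle costs at most $2$. So if the $i$th cycle is this long, then $\widehat J_n(z^i)\le2F_n(z^i)/A\le1/2$. On the other hand, $\widehat J_n(u)\ge1$ whenever $u_1\le1/2-h_n$. On this event, for large $n$, we therefore have $\widehat u_1^n>1/2-h_n$ and $J(\widehat u^n)\ge\min J+1/4$. ∎

## 4. Windows for both procedures in a fixed model

In this section the records are exact and the model does not vary with $n$.

PROPOSITION 3. *Suppose $f_n/\log n\to\infty$. Then $\sup_u|\widehat J_n(u)-J(u)|\to0$ in probability, for the cost procedure under (1) and for the transition procedure under (2).*

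*Proof.* Assume (1). Draw an edge $l\to l'$ if $p^v(l,l')>0$ for some $v$, and let $E_0$ be the set of states reachable from $e$ along edges.

We claim that under every $u$, the state $e$ is accessible from all of $E_0$. Otherwise the states of $E_0$ from which it is inaccessible form a nonempty set $E_1\not\ni e$, closed under $u$. Take a shortest path from $e$ to $E_1$. Its states before the last are distinct and lie outside $E_1$. We can change $u$ at those states so that the path has positive probability. Then $\tau=\infty$ with positive probability, contrary to (1).

Thus $\mathbb P^u_l\{\tau\le k\}>0$ for all $l\in E_0$ and $u\in U$. By continuity and compactness this probability is bounded away from zero. Hence $\tau$ has geometric tails, uniformly in $u$.

By Bernstein's inequality, the average of $g_i-\mathbb Eg_i$ or of $\tau_i-\mathbb E\tau_i$ over a given window exceeds $\varepsilon$ in absolute value with probability at most $2\exp(-\beta_\varepsilon f_n)$, where $\beta_\varepsilon>0$. By (a) there are at most $(n+1)^{2k}$ different windows. A union bound and (10) complete the proof for the cost procedure.

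Now assume (2). For fixed $l,l'$, each of the sequences

$$1_l(x_i)-\mathbb P\{x_i=l\mid x_0,\dots,x_{i-1}\},\qquad1_l(x_i)\big(1_{l'}(x_{i+1})-p^{z^i_l}(l,l')\big)$$

consists of martingale differences bounded by $1$. By Azuma's inequality and the same union bound, their window averages tend to zero uniformly in probability.

The first sequence shows that, with probability tending to one, every window contains at least $\kappa F_n(u)/2$ visits to each state. The second sequence and continuity then show that the estimated matrix tends to $(p^{u_l}(l,l'))$, uniformly in $u$, in probability. Finally, the invariant law is uniformly continuous on the compact set of stochastic matrices with entries at least $\kappa/2$. ∎

Below this threshold both procedures can select the worst control.

THEOREM 4. *Let the test sequence be regular. The cost procedure is consistent in every model satisfying (1) if and only if $f_n/\log n\to\infty$. The same holds for the transition procedure and models satisfying (2).*

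*If the condition fails, there is a model satisfying (2) in which, for both procedures, $J(\widehat u^n)\to\max J>\min J$ in probability along a subsequence.*

*Proof.* By Proposition 3, and since (2) implies (1), only the last assertion needs proof. By (4) there is $\lambda$ such that $\max_uF_n(u)\le\lambda\log n$ for infinitely many $n$. We consider only these $n$.

Choose $\gamma\in(0,1/20]$ with $(1-5\gamma)^{2\lambda}\ge\exp(-1/2)$. Put $e=1$ and $\kappa=\gamma/(k-1)$. For $l,l'\ne1$ define

$$p^v(1,l')=\kappa(1+4v),\qquad p^v(l,l')=\kappa,\qquad c(1,v)=\gamma(1-v),\qquad c(l,v)=1.$$

The remaining mass in each row, which is at least $1-5\gamma$, goes to state $1$. Then (2) holds. Lumping the states $2,\dots,k$ gives

$$J(u)=\gamma\,\frac{2-\gamma+(3+\gamma)u_1}{1+4\gamma u_1},$$

which is strictly increasing in $u_1$. So it suffices to show that $\widehat u^n_1\to1$ in probability.

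Both estimates are weighted averages of running costs. Hence, whatever the data,

$$\widehat J_n(u)\ge\gamma(1-u_1-h_n). \tag{11}$$

Fix $\varepsilon\in(0,1)$. By (4) there are at least $\beta n/\log n$ disjoint windows whose centres satisfy $u_1\ge1-\varepsilon$. We show that, with probability tending to one, one of these centres satisfies

$$\widehat J_n(u)\le\gamma(\varepsilon+h_n). \tag{12}$$

Then (11) gives $1-\widehat u^n_1\le\varepsilon+2h_n+\eta_n/\gamma$, as required.

*Cost procedure.* Inequality (12) holds if all cycles in the window have length one. This has probability at least $(1-5\gamma)^{\lambda\log n}\ge n^{-1/2}$. These events are independent for disjoint windows, so one of them occurs with probability tending to one.

*Transition procedure.* Let $\zeta_1,\zeta_2,\dots$ be independent variables taking the value $1$ with probability $1-5\gamma$, each of $2,\dots,k$ with probability $\kappa$, and $0$ with probability $4\gamma$. Every row of the kernel dominates the law of $\zeta_i$ restricted to $E$. So we can realize the chain in such a way that $x_i=\zeta_i$ whenever $\zeta_i\ne0$.

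For each of our windows $W$ put $W^+=W\cup(W+1)$. Each $W^+$ meets at most $2\lambda\log n$ others. We can therefore keep $\beta n/\log^2n$ windows whose sets $W^+$ are disjoint.

Let $W=\{i_1<\dots<i_F\}$ be one of them. By (3), $F\ge k$ for large $n$. Put $(y_1,\dots,y_{F+1})=(2,3,\dots,k,1,\dots,1)$ and consider the event

$$\zeta_{i_r}=y_r\quad\text{and}\quad\zeta_{i_r+1}=y_{r+1}\qquad(1\le r\le F).$$

These requirements agree when $i_r+1=i_{r+1}$. The event has probability at least $\kappa^{2k}(1-5\gamma)^{2F}\ge\kappa^{2k}n^{-1/2}$. The events for the retained windows are independent, so one of them occurs with probability tending to one.

In that window the estimated chain is the deterministic chain $2\to3\to\dots\to k\to1\to1$. Its only invariant law is concentrated at $1$. Hence $\widehat J_n(u)=\gamma(1-u_1)$, and (12) follows. ∎

In particular, Propositions 2 and 3 of [5] fail for the Halton sequence with $h_n=(n^{-1}\log n)^{1/k}$, $n\ge3$, although this sequence is equidistributed and (3) holds.

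*Remark.* The lower bounds above concern window estimates with deterministic test sequences, and not all adaptive strategies. Within that setting, Theorem 1 also shows how to avoid the logarithm. If the test controls are repeated so that $\delta_n\asymp h_n$, then (9) becomes $f_n/\sqrt n\to\infty$. By Theorem 3 this much is needed for uniform consistency even with exact records.
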